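\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label=(\roman*),topsep=3pt,itemsep=1pt}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Thm]{Example}
\theoremstyle{remark}
\newtheorem*{Lit}{Literature}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\sM}{\mathscr M}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\bE}{\bar E}
\newcommand{\hX}{\widehat X}
\newcommand{\hY}{\widehat Y}
\newcommand{\hW}{\widehat W}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\hc}{\hat c}
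\newcommand{\hg}{\hat g}
\newcommand{\hpi}{\hat\pi}
\newcommand{\hk}{\hat\kappa}
\newcommand{\hth}{\hat\vartheta}
\newcommand{\hpsi}{\hat\psi}
\newcommand{\hs}{\hat\sigma}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\sint}{\mathbin{\raisebox{.2ex}{\tiny$\bullet$}}}
\DeclareMathOperator{\Ent}{Ent}
\numberwithin{equation}{section}

\begin{document}

\title{Risk Aversion Asymptotics for Power Utility\\ in General Semimartingale Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal consumption and investment with power utility in a semimartingale model satisfying NFLVR, with no continuity assumption on prices or filtration. The optimal trading strategy converges in the semimartingale topology as the relative risk aversion tends to infinity and, if the value is finite, as it tends to one. Our main result is that the strategy multiplied by the risk aversion converges in the first limit if and only if there is an equivalent separating measure of finite entropy. The limit comes from an exponential utility problem, also when there is intermediate consumption. For locally bounded returns and under an integrability condition, we identify the next term of the expansion. Without that condition the convergence can be arbitrarily slow.
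\end{abstract}

\section{Introduction}

An agent with utility function $\frac1p x^p$, where $p\in(-\infty,0)\cup(0,1)$, trades in an arbitrage-free semimartingale market until a finite horizon $T$. She consumes either at $T$ only or also before $T$. Let $\hpi(p)$ and $\hk(p)$ be her optimal portfolio and consumption rate, as fractions of wealth. We ask how they behave for $p\to-\infty$ and for $p\to0$.

Nutz~\cite{Nutz.RA} found the limits of $\hk(p)$ in general models and those of $\hpi(p)$ for continuous prices. In particular, he showed that $(1-p)\hpi(p)$ tends to the optimal strategy for exponential utility as $p\to-\infty$. That theorem has four hypotheses: continuous prices, continuous opportunity processes, no intermediate consumption, and an equivalent martingale measure of finite entropy.

Our main result removes the first three hypotheses and replaces the fourth by a necessary and sufficient condition. The gains of $(1-p)\hpi(p)$ converge in the semimartingale topology \emph{if and only if there is an equivalent separating measure of finite entropy}. Otherwise they tend to $+\infty$ on an event of positive probability. In the convergent case we identify the limit and the first-order term of the consumption. With unbounded jumps, the limit need not be the strategy associated with the minimal entropy martingale measure.

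Our second result goes one order further. It assumes that the returns are locally bounded and that the first-order approximation of the optimal strategy has finite expected utility for some exponent. The correction to $(1-p)\hpi(p)$ is then a quadratic hedge divided by $1-p$. Without intermediate consumption, the claim being hedged is half the realized variance of the exponential investor's gains. An example with bounded returns shows that there is no rate of convergence in general.

We also extend the other two theorems of~\cite{Nutz.RA} to all semimartingales. The strategy $\hpi(p)$ tends to zero as $p\to-\infty$, and to a num\'eraire portfolio as $p\to0$. For $p\to0+$ this requires a finite value for some positive exponent.

The proofs in~\cite{Nutz.RA} pass to the limit in a quadratic backward equation. We work instead with the consumption streams, which converge by convexity, and recover the strategies from a maximal inequality for supermartingales.

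Section~\ref{se:prelim} describes the model, and Section~\ref{se:main} states the results and relates them to earlier work. Section~\ref{se:tools} recalls the opportunity process and outlines the arguments. Section~\ref{se:aux} treats convergence of supermartingales and the exponential problem. The two limits are the subjects of Sections~\ref{se:infty} and~\ref{se:zero}. The appendix recovers, for continuous prices, the mode of convergence used in~\cite{Nutz.RA}.

\section{Preliminaries}\label{se:prelim}

The basis $(\Omega,\cF,(\cF_t)_{t\in[0,T]},P)$ satisfies the usual conditions, $\cF_0$ is trivial and $\cF=\cF_T$. Integral processes are denoted by $\sint$ and start at zero. Limits in $p$ are taken along arbitrary sequences. For standard facts of stochastic calculus we refer to~\cite{DM}.

\subsection{The Optimization Problem}

We use the model of~\cite{Nutz.RA}. The returns form an $\mathbb R^d$-valued semimartingale $R$ with $R_0=0$, and the prices are $S^i=\cE(R^i)$. It is understood that $R^i$ is stopped when $S^i$ vanishes, so that $R$ and $S$ have the same stochastic integrals. \emph{Throughout, the set $\sM$ of equivalent $\sigma$-martingale measures is nonempty} (NFLVR).

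Put $\mu(dt)=dt$ if there is intermediate consumption and $\mu=0$ if not, and let
\[
 \mu^\circ:=\mu+\delta_{\{T\}},\qquad m_t:=\mu^\circ[t,T].
\]
Thus $m_t=1+T-t$ or $m\equiv1$, and in both cases $dm=-d\mu$. For $Q\ll P$ let $\bar Q:=Q\otimes\mu^\circ$ on the optional $\sigma$-field and $\bE^Q[f]:=E^Q[\int_0^T f\,d\mu^\circ]$, with $\bE:=\bE^P$. If $Z$ is the density process of $Q$, then $\bE^Q[f]=\bE[Zf]$ for optional $f\ge0$. Consumption rates are identified if they agree $\bar P$-a.e., and ``in measure'' refers to $\bar P$.

Given $x_0>0$, a predictable $R$-integrable $\pi$ and an optional $c\geq0$, the wealth $X$ solves $X=x_0+(X_-\pi)\sint R-c\sint\mu$. The pair is \emph{admissible} if $X,X_->0$ and $c_T=X_T$. We also describe it by $\pi$ and the propensity to consume $\kappa=c/X$; then
\begin{equation}\label{eq:wealth}
 X=x_0\,\cE(\pi\sint R)\exp(-\kappa\sint\mu).
\end{equation}
The \emph{gains} $\Gamma:=(X_-\pi)\sint R$ satisfy
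\begin{equation}\label{eq:gains}
 X=x_0+\Gamma-c\sint\mu,\qquad \Gamma_T=\int_0^T c\,d\mu^\circ-x_0,\qquad \pi\sint R=X_-^{-1}\sint\Gamma .
\end{equation}
Let $D$ be c\`adl\`ag and adapted, with $0<k_1\le D\le k_2$ for constants $k_1,k_2$. The value of the problem is
\[
 u_p(x_0):=\sup\big\{\bE\big[\tfrac1p Dc^p\big]:\ (\pi,c)\text{ admissible}\big\}.
\]
If it is finite, which is automatic for $p<0$, there is an optimal pair $(\hpi,\hc)$ with unique wealth and consumption~\cite{KZ}. We take $\hc$ c\`adl\`ag and write $\hX,\hk,\hG$ for the associated processes. The pair $(\hpi,\hk)$ does not depend on $x_0$. Finally,
\[
 \beta:=\frac1{1-p},\qquad q:=1-\beta=-p\beta,\qquad \eta_t:=E\Big[\int_t^T D\,d\mu^\circ\Big|\cF_t\Big].
\]

\subsection{The Semimartingale Topology}\label{se:emery}

Let $\cS$ be the space of semimartingales, and write ucp for ``uniformly on $[0,T]$ in probability''. We have $X^n\to X$ in $\cS$ if $X^n_0\to X_0$ and $H^n\sint(X^n-X)\to0$ ucp for all predictable $H^n$ with $|H^n|\le1$. This notion is unchanged by an equivalent change of measure, and it implies ucp convergence. It holds whenever $X^n_0\to X_0$ and the total variation of $X^n-X$ tends to zero in probability. We use the following facts.
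\begin{enumerate}[label=(S\arabic*)]
\item If $X^n\to X$ in $\cS$ and $H^n\to H$ ucp, with $H^n,H$ c\`adl\`ag and adapted, then $H^n_-\sint X^n\to H_-\sint X$ in $\cS$. Products and quadratic variations are continuous on $\cS$. See \cite[Section~2.4]{Kardaras}.
\item The stochastic integrals of $R$ form a closed subspace of $\cS$ (M\'emin~\cite{Memin}).
\item If $X\ge0$ is a supermartingale, $H$ is predictable with $|H|\le1$, and $a>0$, then $aP[\sup_t|(H\sint X)_t|>a]\le 9X_0$. This is Burkholder's inequality; see \cite[Section~4.1]{CT}.
\end{enumerate}

\section{Main Results}\label{se:main}

\subsection{The Limit $p\to-\infty$}

The leading order needs no further assumption.

\begin{Thm}\label{th:zeroth}
As $p\to-\infty$,
\begin{enumerate}
\item with intermediate consumption, $\hk_t(p)\to(1+T-t)^{-1}$ uniformly in $t$, $P$-a.s.;
\item $\hpi(p)\sint R\to0$ and $\hX(p)\to x_0m/m_0$ in $\cS$.
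\end{enumerate}
\end{Thm}

Let $\cG$ be the cone of stochastic integrals of $R$ that are bounded from below by a constant. A probability $Q\ll P$ is \emph{separating} if $E^Q[G_T]\le0$ for all $G\in\cG$. Every $Q\in\sM$ is separating. For locally bounded prices, the separating measures are exactly the absolutely continuous local martingale measures. Let $\sQ$ be the set of separating measures with $\Ent(Q|P):=E^Q[\log(dQ/dP)]<\infty$, and consider the condition
\begin{equation}\label{eq:E}
 \sQ\text{ contains a measure equivalent to }P.\tag{E}
\end{equation}

Under \eqref{eq:E}, Proposition~\ref{pr:exp} provides the following objects. With $Z^Q$ the density process of $Q$, the functional
\[
 \Phi(Q):=\bE^Q[\log(Z^Q/D)]
\]
has a unique minimizer $Q^*$ in $\sQ$, and $Q^*\sim P$. We write $Z^*,E^*,\bE^*$ accordingly. Put
\[
 \hg:=\log\frac{D}{yZ^*},\qquad\text{with $y>0$ determined by }\bE^*[\hg]=0 .
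\]
There is an $R$-integrable $\hth$ such that
\begin{equation}\label{eq:theta}
 (\hth\sint R)_t=E^*\Big[\int_0^T\hg\,d\mu^\circ\Big|\cF_t\Big].
\end{equation}
Here $\hg$ and $\hth$ are the optimal consumption and monetary investment for the utility $-D_te^{-x}$ and zero initial capital, in the sense that every optimizing sequence of strategies bounded from below converges to them. We set
\[
 \hW:=\hth\sint R-\hg\sint\mu,\qquad \rho:=\hg-\hW/m,\qquad \Theta:=(\hth/m)\sint R .
\]
Thus $\hW$ is the wealth of the exponential investor, and $\rho$ is her consumption in excess of an even distribution of that wealth. Note that $\rho_T=0$.

\begin{Thm}\label{th:first}
The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item condition \eqref{eq:E} holds;
\item $(1-p)\hpi(p)\sint R$ converges in $\cS$ as $p\to-\infty$;
\item $(1-p)(\hpi(p)\sint R)_T$ is bounded in probability along some sequence $p\to-\infty$.
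\end{enumerate}
If they hold, then as $p\to-\infty$,
\begin{enumerate}
\item $(1-p)\hpi(p)\sint R\to(\hth/m)\sint R$ in $\cS$;
\item with intermediate consumption, $(1-p)\big(m\hk(p)-1\big)\to\rho$ ucp;
\item the dual optimizers satisfy $\hY(p)/\hY_0(p)\to Z^*$ in $\cS$.
\end{enumerate}
If they fail, there is an event of positive probability on which $(1-p)(\hpi(p)\sint R)_T\to+\infty$ in probability.
\end{Thm}

Suppose that prices are locally bounded and $\mu=0$. Then \eqref{eq:E} is the entropy assumption of~\cite{Nutz.RA}, and by~\cite{KS}, $\hth$ is the usual exponential hedging strategy for the claim $\log D_T$. For unbounded jumps, separating measures cannot be replaced by martingale measures.

\begin{Example}
Let $\mu=0$, $D\equiv1$ and $R=\xi1_{\{T\}}$ in its own filtration, where $1+\xi$ is exponentially distributed with mean $1/2$. Short positions are unbounded from below, so $P$ is separating. Hence $Q^*=P$ and $\hth=0$; indeed $\hpi(p)=0$ by Jensen's inequality. However, the measure with density proportional to $e^\xi$ is a martingale measure of finite entropy, and $E[e^{-\vartheta\xi}]$ is minimal at $\vartheta=-1$.
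\end{Example}

Exact optimality is not needed for the convergence.

\begin{Cor}\label{co:near}
Assume \eqref{eq:E}. Theorem~\ref{th:first}(i) holds for all admissible $(\pi(p),c(p))$ such that $\bE[\frac1pDc(p)^p]/u_p(x_0)\to1$. In particular, for $\mu=0$ it holds for the optimal strategies of utilities $D_TV_p(x)$ such that $0<a_p\le V_p'(x)/x^{p-1}\le a'_p$ for all $x>0$, with constants satisfying $a'_p/a_p\to1$.
\end{Cor}

Theorem~\ref{th:first} suggests the strategies $(\pi,\kappa)=\big(\eps\hth/m,\,(1+\eps\rho)/m\big)$ for small risk tolerance $\eps$. For the next order we assume:
\begin{equation}\label{eq:H}
 \begin{gathered}\text{for some $\eps=\eps_0>0$, this strategy is admissible and}\\ \text{has finite expected utility for the exponent $p=-1/\eps_0$.}\end{gathered}\tag{H}
\end{equation}
Lemma~\ref{le:suff} verifies \eqref{eq:H} when a reverse $L\log L$ inequality holds and $\hth\sint R$ has bounded jumps. For continuous $R$ and $\mu=0$, formula~\eqref{eq:Hint} shows that \eqref{eq:H} just asks for some exponential moment of $[\Theta]_T$ under $Q^*$.

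Let $R$ be locally bounded and assume \eqref{eq:E} and \eqref{eq:H}. By Lemma~\ref{le:moments},
\[
 b:=\tfrac12\big([\Theta]+\rho^2\big)\in L^2(\bar Q^*).
\]
Define $\hpsi$ by the Kunita--Watanabe decomposition under $Q^*$,
\begin{equation}\label{eq:KW}
 E^*\Big[\int_0^T b\,d\mu^\circ\Big|\cF_t\Big]=\bE^*[b]+(\hpsi\sint R)_t+N^\perp_t,
\end{equation}
and put $\hs_t:=b_t-m_t^{-1}E^*[\int_t^T b\,d\mu^\circ|\cF_t]$.

\begin{Thm}\label{th:second}
Let $R$ be locally bounded and assume \eqref{eq:E} and \eqref{eq:H}. As $p\to-\infty$,
\begin{enumerate}
\item $(1-p)\big\{(1-p)\hpi(p)-\hth/m\big\}\sint R\to(\hpsi/m)\sint R$ in $\cS$;
\item with intermediate consumption, $(1-p)\big\{(1-p)(m\hk(p)-1)-\rho\big\}\to\hs$ in measure.
\end{enumerate}
\end{Thm}

We do not claim that \eqref{eq:H} is necessary. It cannot be dropped, however, even if $R$ is bounded and $Z^*_T$ has moments of all positive and negative orders.

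\begin{Example}
Let $\mu=0$ and $D\equiv1$. An integer $\nu\ge2$ is revealed at time $T/2$ and $\xi\in\{1,-1,-\nu\}$ is revealed at time $T$. Under a probability $Q$, let $\nu$ have any law with unbounded support, and let $Q[\xi=-\nu|\nu]=e^{-\nu^2}$ and $E^Q[\xi|\nu]=0$. Set
\[
 R:=\frac{\xi}{2\nu}1_{\{T\}},\qquad dP:=\frac{e^\xi}{E^Q[e^\xi]}\,dQ .
\]
Then $Q\in\sM$, and $dQ/dP$ has moments of all orders. Jensen's inequality under $Q$ gives $E[e^{-G_T}]\ge E[e^{-\xi}]$ for $G\in\cG$, and the gains $\xi1_{\{\nu\le n\}}$ attain this bound in the limit. By Proposition~\ref{pr:exp}, $Q^*=Q$ and $\hth_T=2\nu$. Admissibility forces $\hpi_T(p)<2$. Therefore
\[
 P\Big[\big|\big(\{(1-p)\hpi(p)-\hth\}\sint R\big)_T\big|\ge\tfrac12\Big]\ge P[\nu\ge2(1-p)]\ge e^{-1}Q[\nu\ge2(1-p)],
\]
and the right-hand side can decay arbitrarily slowly.
\end{Example}

\begin{Lit}
Theorems~\ref{th:zeroth} and~\ref{th:first} extend \cite[Theorems~3.1 and~3.2]{Nutz.RA}. There, the uniform convergence of $\hk(p)$ requires a continuous filtration, and all statements on $\hpi(p)$ require continuous prices and opportunity processes. Xing~\cite[Theorem~1.20]{Xing} treats the utilities of Corollary~\ref{co:near} in a continuous filtration, assuming $a_p,a'_p=1+O(1/|p|)$. Mocha and Westray~\cite{MW} prove stability at finite values of $p$, also in a continuous filtration. On the dual side, convergence of $q$-optimal measures to the minimal entropy measure was shown for continuous models under reverse H\"older inequalities~\cite{GR,MT} and for exponential L\'evy models~\cite{BN}. The reduction of a sensitivity problem to a quadratic one goes back to Kramkov and S\^irbu~\cite{KrS}; see~\cite{MZ} for recent expansions around a fixed utility function. We know of no earlier form of the equivalence in Theorem~\ref{th:first}, of its limits with intermediate consumption, or of Theorem~\ref{th:second} for general models with jumps.
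\end{Lit}

\subsection{The Limit $p\to0$}

Let $\kappa^0:=D/\eta$. As $\eta+D\sint\mu$ is a martingale, $\Lambda:=\eta\exp(\kappa^0\sint\mu)$ is a bounded positive martingale. Let $V=\cE(\pi^0\sint R)$ be the num\'eraire portfolio under the measure with density $\Lambda_T/\Lambda_0$. That is, $V,V_->0$, and $\Lambda\cE(\pi\sint R)/V$ is a $P$-supermartingale whenever $\cE(\pi\sint R)>0$. It exists under NFLVR by~\cite{KK}.

\begin{Thm}\label{th:log}
Let $p\to0-$, or let $p\to0+$ and assume $u_{p_0}(x_0)<\infty$ for some $p_0\in(0,1)$. Then
\begin{enumerate}
\item with intermediate consumption, $\hk_t(p)\to\kappa^0_t$ uniformly in $t$, $P$-a.s.;
\item $\hpi(p)\sint R\to\pi^0\sint R$ and $\hX(p)\to x_0V\exp(-\kappa^0\sint\mu)$ in $\cS$.
\end{enumerate}
\end{Thm}

\begin{Lit}
If $u_{p_0}(x_0)<\infty$, part (i) is \cite[Theorem~3.4(i)]{Nutz.RA}. We add only that the convergence for $p\to0-$ is uniform without this assumption, in any filtration. Part (ii) is proved in~\cite{Nutz.RA} for continuous prices. For terminal wealth and under an integrability condition, convergence of this kind also follows from general stability theory; see~\cite{KaZ} and \cite[Remark~1.9]{Xing}.
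\end{Lit}

\section{Tools and Ideas for the Proofs}\label{se:tools}

\subsection{The Opportunity Process}

Let $u_p(x_0)<\infty$. The opportunity process $L=L(p)$ is the c\`adl\`ag semimartingale for which $\frac1pL_tx^p$ is the maximal conditional expected utility from wealth $x$ at time $t$. We quote its properties from \cite[Sections~3--5]{Nutz.OP}.

We have $L,L_->0$ and $u_p(x_0)=\frac1pL_0x_0^p$. The dual optimizer $\hY:=L\hX^{p-1}$ is a supermartingale with $\hY_T=D_T\hc_T^{p-1}$. With intermediate consumption, $\hk=(D/L)^\beta$. For $p<0$, the process $m^pL+D\sint\mu$ is a submartingale, and
\begin{equation}\label{eq:Lbounds}
 E\Big[\int_t^T D_s^\beta(Z_s/Z_t)^q\,\mu^\circ(ds)\Big|\cF_t\Big]\le L_t^\beta\le(m_t^{-p}\eta_t)^\beta
\end{equation}
for the density process $Z$ of any $Q\in\sM$.

For $p\to-\infty$ we use the normalization $K(p):=m^{p-1}L(p)$. Then
\begin{equation}\label{eq:K}
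 \hY=K\,(\hX/m)^{p-1}\qquad\text{and, if }\mu\neq0,\qquad m\hk=(D/K)^\beta .
\end{equation}
As $Z^q$ is a supermartingale for $p<0$, \eqref{eq:Lbounds} gives
\begin{equation}\label{eq:Kbounds}
 k_1^\beta Z_t^{-q}E[Z_T^q|\cF_t]\le K_t^\beta\le k_2^\beta .
\end{equation}

\subsection{The Strategy for the Proofs}

Take $x_0=m_0$, so that $c\equiv1$ is admissible, and write $c=1+g/|p|$ for $p<0$. Then
\begin{equation}\label{eq:key}
 c^p=(1+g/|p|)^p\ge e^{-g},
\end{equation}
with equality in the limit $p\to-\infty$. This shift is the heuristic of \cite[Remark~3.3]{Nutz.RA}, and approximating a utility on the line from below by utilities on half-lines is the method of Schachermayer~\cite{Sch}. The inequality shows that the rescaled optimal consumptions form an optimizing sequence for the exponential problem. They therefore converge in $L^1(\bar Q^*)$. Their gains are $Q^*$-supermartingales which lose no mass in the limit, and (S3) turns this into convergence in $\cS$.

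For the second order we measure the distance of a consumption stream from $e^{\beta\hg}$, the pointwise optimizer of the Lagrangian. After rescaling, the distance becomes an $L^2$-norm and the optimization becomes an orthogonal projection.

\section{Auxiliary Results}\label{se:aux}

\subsection{Supermartingales}

Arguments like the following one appear in~\cite{CT,Kardaras}.

\begin{Lemma}\label{le:super}
Let $Q\sim P$ and $\xi\in L^1(Q)$, and let $X^n$ be $Q$-supermartingales with $X^n_0\to E^Q[\xi]$. Suppose that $X^n_T\to\xi$ in $L^1(Q)$, or that $X^n\ge0$ and $X^n_T\to\xi$ in probability. Then $X^n\to E^Q[\xi|\cF_\cdot]$ in $\cS$.
\end{Lemma}

\begin{proof}
The second case reduces to the first by Scheff\'e's lemma, as $E^Q[X^n_T]\le X^n_0$. In the first case, $X^n-E^Q[\xi|\cF_\cdot]$ equals
\[
 \big(X^n-E^Q[X^n_T|\cF_\cdot]\big)+E^Q[(X^n_T-\xi)^+|\cF_\cdot]-E^Q[(X^n_T-\xi)^-|\cF_\cdot].
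\]
These are three nonnegative supermartingales whose initial values tend to zero. Apply (S3) under $Q$.
\end{proof}

\begin{Lemma}\label{le:finance}
Let $G\in\cG$.
\begin{enumerate}
\item $G$ is a supermartingale under every separating measure.
\item If $c>0$ is optional and $\int_0^Tc\,d\mu^\circ=x_0+G_T$, then $c$ is the consumption of an admissible pair.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Apply the separating property to the processes $1_{A\cap\{G_s\le n\}}(G^t-G^s)\in\cG$, where $s<t$ and $A\in\cF_s$, and let $n\to\infty$. The choice $s=0$ gives the integrability of $G_t$.

(ii) Under $Q\in\sM$, the process $X:=x_0+G-c\sint\mu$ is a supermartingale with $X_T=c_T>0$. Hence $X,X_->0$. If $G=\vartheta\sint R$, take $\pi=\vartheta/X_-$.
\end{proof}

Doob's maximal inequality and monotonicity also give the following, for integrable $\xi_n$:
\begin{equation}\label{eq:doob}
 \xi_n\downarrow0\quad\Longrightarrow\quad\sup_tE[\xi_n|\cF_t]\to0\quad P\text{-a.s.}
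\end{equation}

\subsection{The Exponential Problem}

Let $\cC$ be the convex cone of optional processes $g$ that are bounded from below by a constant and satisfy $\int_0^Tg\,d\mu^\circ=G_T$ for some $G\in\cG$. We then say that $G$ \emph{finances} $g$. Put
\[
 J(g):=\bE[De^{-g}],\qquad v:=\inf_{g\in\cC}J(g)\in[0,\eta_0].
\]
For $\mu=0$, the duality with separating measures is due to Bellini and Frittelli~\cite{BF}. For locally bounded prices, the representation~\eqref{eq:theta} is known from~\cite{GR,KS,Sch}; see also~\cite{BC} on the convergence of optimizing sequences. We give a direct proof that covers consumption and unbounded jumps.

\begin{Prop}\label{pr:exp}
There is a martingale $Y\ge0$ such that $De^{-g^n}\to Y$ in $L^1(\bar P)$ whenever $g^n\in\cC$ and $J(g^n)\to v$. Condition \eqref{eq:E} holds if and only if $Y_T>0$ a.s. In that case:
\begin{enumerate}
\item $\Phi$ has a unique minimizer $Q^*$ in $\sQ$, we have $Y=yZ^*$ with $y=v/m_0$, and $\hg=\log(D/Y)$ satisfies $\bE^*[\hg]=0$ and $\bE^*[e^{\hg}]<\infty$;
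\item there is $\hth$ satisfying \eqref{eq:theta};
\item if $J(g^n)\to v$ and $G^n$ finances $g^n$, then $g^n\to\hg$ in $L^1(\bar Q^*)$ and $G^n\to\hth\sint R$ in $\cS$.
\end{enumerate}
\end{Prop}

\begin{proof}
\emph{Step 1: the martingale $Y$.} For $g,g'\in\cC$,
\[
 \bE\big[D(e^{-g/2}-e^{-g'/2})^2\big]=J(g)+J(g')-2J\big(\tfrac{g+g'}2\big)\le J(g)+J(g')-2v .
\]
Thus $(De^{-g^n})^{1/2}$ is Cauchy in $L^2(\bar P)$ for every minimizing sequence $(g^n)$. It follows that $De^{-g^n}$ has a limit $Y$ in $L^1(\bar P)$ which does not depend on the sequence, and $\bE[Y]=v$.

Let $g\in\cC$ and $t>0$. Since $J(g^n+tg)\ge v$ and $e^{-tg}$ is bounded, we get $\bE[Y(1-e^{-tg})/t]\le0$. Monotone convergence for $t\downarrow0$ yields
\begin{equation}\label{eq:foc}
 \bE[Yg]\le0,\qquad g\in\cC.
\end{equation}
For bounded optional $f$, apply this to $g=\pm\big(f1_{[0,T)}-(f\sint\mu)_T1_{\{T\}}\big)$. We find $Y_t=E[Y_T|\cF_t]$ $P\otimes\mu$-a.e. So we may take $Y$ to be a c\`adl\`ag martingale, with $Y_0=y:=v/m_0$.

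\emph{Step 2: the case $v>0$.} Let $Q^*$ have density process $Z^*:=Y/y$. It is separating, by \eqref{eq:foc} for $g=G_T1_{\{T\}}$. The process $\hg:=\log(D/Y)$ is finite $\bar Q^*$-a.e., and $\bE^*[e^{\hg}]\le\eta_0/y$. For $t\in(0,1)$,
\[
 v\le\lim_nJ\big((1-t)g^n\big)=\bE[D^tY^{1-t}]=y\bE^*[e^{t\hg}].
\]
Hence $\bE^*[(e^{t\hg}-1)/t]\ge0$. Letting $t\downarrow0$ gives $\bE^*[\hg]\ge0$, and in particular $\hg\in L^1(\bar Q^*)$. With $\delta^n:=g^n-\hg$, \eqref{eq:foc} implies
\[
 0\le\bE^*\big[e^{-\delta^n}-1+\delta^n\big]\le J(g^n)/y-m_0-\bE^*[\hg]\;\longrightarrow\;-\bE^*[\hg].
\]
Therefore $\bE^*[\hg]=0$. Since $e^{-x}-1+x\ge\frac13(x^2\wedge|x|)$, we also get $g^n\to\hg$ in $L^1(\bar Q^*)$. The integrability of $\hg_T$ shows $Q^*\in\sQ$, and $\Phi(Q^*)=-m_0\log y$. In particular, $Y_T>0$ a.s.\ implies \eqref{eq:E}.

\emph{Step 3: minimality.} Let $Q\in\sQ$ have density process $Z$; we do not assume $v>0$. As $0\le E[Z_t\log Z_t]\le\Ent(Q|P)$, the value $\Phi(Q)$ is finite. The processes $f_n:=De^{-g^n}/Z$ converge to $Y/Z$ in $L^1(\bar Q)$, and $\bE^Q[\log f_n]\ge-\Phi(Q)$ because $\bE^Q[g^n]\le0$. Fatou's lemma for $f_n-\log f_n\geq0$ gives
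\[
 \bE^Q[\log(Y/Z)]\ge-\Phi(Q)>-\infty .
\]
Hence $Y_T>0$ $Q$-a.s. This shows that $v>0$, and that \eqref{eq:E} implies $Y_T>0$ $P$-a.s. The inequality can be rewritten as
\[
 \Phi(Q)\ge\Phi(Q^*)+\bE^Q[\log(Z/Z^*)]\ge\Phi(Q^*)+\Ent(Q|Q^*),
\]
so $Q^*$ is the unique minimizer.

\emph{Step 4: the gains.} Assume \eqref{eq:E}. The $G^n$ are $Q^*$-supermartingales starting at zero. By Step~2, their terminal values converge in $L^1(Q^*)$ to $\int_0^T\hg\,d\mu^\circ$, which has mean zero. By Lemma~\ref{le:super}, they converge in $\cS$ to the right-hand side of \eqref{eq:theta}. By (S2), this limit is a stochastic integral of $R$.
\end{proof}

\section{The Limit $p\to-\infty$}\label{se:infty}

In this section $p<0$ and, without loss of generality, $x_0=m_0$. We put $v_p:=pu_p(m_0)=\bE[D\hc(p)^p]$. This is the minimum of $\bE[Dc^p]$ over admissible $c$, so $v_p\le\eta_0$. By \eqref{eq:gains}, every admissible pair satisfies
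\begin{equation}\label{eq:centered}
 X-m=\Gamma-(c-1)\sint\mu,\qquad\Gamma_T=\int_0^T(c-1)\,d\mu^\circ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:zeroth}]
Fix $Q\in\sM$ with density process $Z$.

(i) By \eqref{eq:Kbounds},
\[
 k_1^\beta Z_t^{-q}\big(Z_t-E[(Z_T-Z_T^q)^+|\cF_t]\big)\le K_t^\beta\le k_2^\beta .
\]
We have $(Z_T-Z_T^q)^+\downarrow0$ as $q\uparrow1$, and each path of $Z$ is bounded and bounded away from zero. Thus \eqref{eq:doob} gives $K^\beta\to1$ uniformly, a.s. Now use \eqref{eq:K}.

(ii) For $\delta\in(0,1)$, the bound $v_p\le\eta_0$ gives $\bar P[\hc\le1-\delta]\le(1-\delta)^{|p|}\eta_0/k_1\to0$. Since $\bE^Q[\hc-1]\le0$,
\[
 \bE^Q\big[|\hc-1|\big]\le2\bE^Q[(1-\hc)^+]\to0 .
\]
Hence $\hG_T\to0$ in $L^1(Q)$, and $\hG\to0$ in $\cS$ by Lemma~\ref{le:super}. Then $\hX\to m$ in $\cS$ by \eqref{eq:centered}, and $\hpi\sint R=\hX_-^{-1}\sint\hG\to0$ in $\cS$ by (S1).
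\end{proof}

\subsection{Convergence to the Exponential Problem}

\begin{proof}[Proof of Theorem~\ref{th:first}]
If $(\pi,c)$ is admissible, then $g:=|p|(c-1)\in\cC$ is financed by $|p|\Gamma$, and $v\le J(g)\le\bE[Dc^p]$ by \eqref{eq:key}. Conversely, let $g\in\cC$. For large $|p|$, the stream $1+g/|p|$ is admissible by Lemma~\ref{le:finance}, and bounded convergence gives $\limsup v_p\le J(g)$. With $g(p):=|p|(\hc(p)-1)$, we conclude that
\begin{equation}\label{eq:sandwich}
 v\le J(g(p))\le v_p\to v .
\end{equation}

Assume \eqref{eq:E}. By Proposition~\ref{pr:exp}(iii), $g(p)\to\hg$ in $L^1(\bar Q^*)$ and $|p|\hG\to\hth\sint R$ in $\cS$. With \eqref{eq:centered} it follows that
\begin{equation}\label{eq:Xfirst}
 |p|(\hX-m)\to\hW\quad\text{in }\cS .
\end{equation}
In particular $\hX\to m$ ucp, and (S1) yields $|p|\hpi\sint R=\hX_-^{-1}\sint(|p|\hG)\to\Theta$ in $\cS$. As $(1-p)/|p|\to1$, this proves (i), and so (a) implies (b).

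Next, $\hY_0=v_p/m_0\to y=E[Y_T]$, and $\hY_T=D_T(1+g_T(p)/|p|)^{p-1}\to D_Te^{-\hg_T}=Y_T$ in probability. Lemma~\ref{le:super} gives $\hY\to Y$ in $\cS$, which is (iii). Together with \eqref{eq:K} and \eqref{eq:Xfirst}, this shows
\begin{equation}\label{eq:Klimit}
 K(p)=\hY\,(\hX/m)^{1-p}\to Ye^{\hW/m}=De^{-\rho}\quad\text{ucp}.
\end{equation}
The paths of $\rho$ are bounded, so $\log(D/K(p))\to\rho$ ucp. Now (ii) follows from $m\hk=\exp(\beta\log(D/K))$.

Clearly (b) implies (c). Finally, suppose that \eqref{eq:E} fails, so that $A:=\{Y_T=0\}$ has positive probability. By \eqref{eq:sandwich}, the nonnegative processes $D\hc^p-De^{-g(p)}$ tend to zero in $L^1(\bar P)$. Hence $D_T\hX_T^p\to Y_T$ in $L^1(P)$, and $|p|\log\hX_T\to+\infty$ in probability on $A$. We have $\cE(\hpi\sint R)\le\exp(\hpi\sint R)$, and $\hk\ge(k_1/k_2)^\beta/m$ $\mu$-a.e.\ by \eqref{eq:K} and \eqref{eq:Kbounds}. As $\int_0^Tm^{-1}d\mu=\log m_0$, formula \eqref{eq:wealth} gives
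\[
 \log\hX_T\le(\hpi\sint R)_T+\big(1-(k_1/k_2)^\beta\big)\log m_0 .
\]
The last term is $O(\beta)$. Thus $(1-p)(\hpi\sint R)_T\to+\infty$ in probability on $A$, and (c) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:near}]
The hypothesis gives $\bE[Dc(p)^p]\to v$. So $|p|(c(p)-1)$ is a minimizing sequence for $J$, and this is all that the proof of (i) used. For the second claim, normalize $V_p(\infty)=0$. Then $a'_px^p/p\le V_p(x)\le a_px^p/p$. Comparing the optimizer $c(p)$ for $V_p$ with $\hc(p)$, we obtain $v_p\le\bE[Dc(p)^p]\le(a'_p/a_p)v_p$.
\end{proof}

\subsection{The Second-Order Term}

We now assume \eqref{eq:E}. Martingales refer to $Q^*$, the spaces $L^1$ and $L^2$ refer to $\bar Q^*$, and $\|\cdot\|$ is the norm of $L^2$.

We start with a linear version of the parametrization by $(\pi,\kappa)$. A \emph{pair} $(H,j)$ consists of a semimartingale $H$ with $H_0=0$ and an optional $j$ with $j_T=0$ and $\int_0^T|j|\,d\mu<\infty$. Set
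\[
 I^\circ(H,j):=H-(j/m)\sint\mu,\qquad I(H,j):=I^\circ(H,j)+j .
\]
Then $d(mI^\circ)=m\,dH-I\,d\mu$, so that
\begin{equation}\label{eq:Iint}
 \int_0^TI(H,j)\,d\mu^\circ=(m\sint H)_T .
\end{equation}
Conversely, for $h\in L^1$ let $N^h_t:=E^*[\int_0^Th\,d\mu^\circ|\cF_t]$ and $h^\circ:=(N^h-h\sint\mu)/m$. Then $h^\circ_T=h_T$ and $m\,dh^\circ=dN^h-(h-h^\circ)\,d\mu$, which means that
\begin{equation}\label{eq:repr}
 h^\circ=h^\circ_0+I^\circ(m^{-1}\sint N^h,h-h^\circ),\qquad h=h^\circ_0+I(m^{-1}\sint N^h,h-h^\circ).
\end{equation}
In particular, $\hW/m=I^\circ(\Theta,\rho)$ and $\hg=I(\Theta,\rho)$.

Let $\cL$ be the space of all $h\in L^2$ for which $N^h$ is a stochastic integral of $R$. By \eqref{eq:Iint} and \eqref{eq:repr}, it consists of the processes $I(H,j)$ where $j\in L^2$ and $H$ is both a square-integrable martingale and a stochastic integral of $R$. Let $\cL_0$ be the subspace where $H$, $[H]$ and $j$ are bounded.

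\begin{Lemma}\label{le:proj}
Let $R$ be locally bounded and $b\in L^2$. Then $\cL_0$ is dense in $\cL$, and $h^*:=I\big((\hpsi/m)\sint R,\hs\big)$ is the orthogonal projection of $b$ onto $\cL$.
\end{Lemma}

\begin{proof}
Let $(H,j)$ be a pair with $H$ a square-integrable martingale and $j\in L^2$. Then $\sup_t|I^\circ_t|$ is square-integrable and
\[
 d\big(m(I^\circ)^2\big)=2mI^\circ_-\,dH+m\,d[H]-\big((I^\circ)^2+2I^\circ j\big)\,d\mu .
\]
Taking expectations gives the isometry
\begin{equation}\label{eq:iso}
 \|I(H,j)\|^2=E^*\Big[\int_0^Tm\,d[H]+\int_0^Tj^2\,d\mu\Big].
\end{equation}
The density follows by truncating $j$, truncating the integrand of $H$ and stopping, since $R$ is a locally bounded local martingale. By \eqref{eq:KW} and \eqref{eq:repr}, we have $h^*\in\cL$ and $b-h^*=b^\circ_0+I(m^{-1}\sint N^\perp,0)$. The constant is orthogonal to $\cL$ by \eqref{eq:Iint}. The second term is orthogonal to $\cL$ by polarization of \eqref{eq:iso}.
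\end{proof}

Now let $(H,j)$ be a pair with $H=\varphi\sint R$, and let $\eps>0$ satisfy $\eps\Delta H>-1$ and $\eps j>-1$. The strategy $(\pi,\kappa)=(\eps\varphi,(1+\eps j)/m)$ is admissible. By \eqref{eq:wealth}, its wealth and consumption satisfy
\begin{equation}\label{eq:trial}
 X=m\,\cE(\eps H)e^{-\eps(j/m)\sint\mu}\le me^{\eps I^\circ(H,j)},\qquad \eps^{-1}\log c=I(H,j)-F_\eps(H,j),
\end{equation}
where $[H]^c$ denotes the continuous part of $[H]$ and
\[
 F_\eps(H,j)_t:=\frac\eps2[H]^c_t+\sum_{s\le t}f_\eps(\Delta H_s)+f_\eps(j_t),\qquad f_\eps(x):=x-\frac{\log(1+\eps x)}\eps .
\]
Since $f_\eps(x)=\int_0^x\frac{\eps z}{1+\eps z}\,dz$, this function is nonnegative, convex in $x$ and increasing in $\eps$. Moreover, $f_\eps(x)\le\eps x^2$ if $\eps x\ge-1/2$, and $f_\eps(x)=(1+o(1))\,\eps x^2/2$ as $\eps\to0$, locally uniformly in $x$.

Write $F_\eps:=F_\eps(\Theta,\rho)$. For $(H,j)=(\Theta,\rho)$, formula \eqref{eq:trial} gives $Dc^{-1/\eps}=yZ^*e^{F_\eps}$. Hence \eqref{eq:H} says that
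\begin{equation}\label{eq:Hint}
 \eps_0\Delta\Theta>-1,\qquad\eps_0\rho>-1\ \ \bar P\text{-a.e.},\qquad e^{F_{\eps_0}}\in L^1 .
\end{equation}
Decreasing $\eps$ gains polynomial weights.

\begin{Lemma}\label{le:moments}
Assume \eqref{eq:H} and let $1/\eps_1:=1/\eps_0+16$. Then $(1+b)^4e^{F_{\eps_1}}\in L^1$.
\end{Lemma}

\begin{proof}
Let $a_i=1/\eps_i$. For $z>-a_0$ we have $0<(a_0+z)(a_1+z)\le2(a_1^2+z^2)$. So for $x>-a_0$,
\[
 f_{\eps_0}(x)-f_{\eps_1}(x)=\int_0^x\frac{16z\,dz}{(a_0+z)(a_1+z)}\ge\int_0^{|x|}\frac{8z\,dz}{a_1^2+z^2}=4\log(1+\eps_1^2x^2).
\]
Also, $\frac12(\eps_0-\eps_1)z=8\eps_0\eps_1z\ge4\log(1+\eps_1^2z)$ for $z\ge0$. As $\log(1+\cdot)$ is subadditive on $[0,\infty)$, we obtain $F_{\eps_0}-F_{\eps_1}\ge4\log(1+2\eps_1^2b)$. Now use \eqref{eq:Hint}.
\end{proof}

Put $c^*:=e^{\beta\hg}$ and $\Psi(r):=(r^p-1)/|p|+r-1$ for $r>0$. The function $\Psi$ is convex, with $\Psi(1)=\Psi'(1)=0$. For admissible $c>0$ define
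\begin{equation}\label{eq:regret}
 \cR(c):=\bE^*\big[c^*\Psi(c/c^*)\big]+\big(m_0-\bE^*[c]\big).
\end{equation}
Both terms are nonnegative. Since $(c^*)^{1-p}=e^{\hg}=D/(yZ^*)$,
\[
 \cR(c)=\frac{\bE[Dc^p]}{|p|y}+m_0-\frac{\bE^*[c^*]}q .
\]
Therefore \emph{$\hc(p)$ minimizes $\cR$}.

\begin{Lemma}\label{le:upper}
Assume \eqref{eq:H} and let $h=I(H,j)\in\cL_0$. For small $\beta$, let $c^h$ be the consumption in \eqref{eq:trial} for $\eps=\beta$ and the pair $(\Theta+\beta H,\rho+\beta j)$. The gains of this strategy form a martingale, and
\[
 \beta^{-3}\cR(c^h)\to\tfrac12\|b-h\|^2\qquad\text{as }p\to-\infty .
\]
\end{Lemma}

\begin{proof}
Constants $C$ below do not depend on $\beta$. As $\Delta\Theta$ and $\rho$ are bounded from below, the strategy is admissible for small $\beta$. Its gains $X-m_0+c^h\sint\mu$ form a local martingale. By \eqref{eq:trial} and Jensen's inequality,
\[
 X_t\le C\big(1+e^{\hW_t/m_t}\big)\le C\Big(1+E^*\Big[\int_0^Te^{\hg}\,d\mu^\circ\Big|\cF_t\Big]\Big).
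\]
Since also $\bE^*[c^h]\le m_0$, the gains are of class (D) and form a martingale. In particular, the second term of $\cR(c^h)$ vanishes.

By \eqref{eq:trial}, $c^h=c^*e^{-\beta\phi}$ with $\phi:=F_\beta(\Theta+\beta H,\rho+\beta j)-\beta h$. The properties of $f_\beta$ give
\begin{equation}\label{eq:phi}
 \phi/\beta\to b-h\ \text{ a.e.},\qquad|\phi|/\beta\le C(1+b).
\end{equation}
As $q+\beta=1$, convexity gives $f_\beta(x+\beta z)\le qf_\beta(x/q)+\beta f_\beta(z)=f_{\beta/q}(x)+\beta f_\beta(z)$. The same argument applies to the continuous quadratic variation. Hence
\[
 0\le F_\beta(\Theta+\beta H,\rho+\beta j)\le F_{\beta/q}+\beta F_\beta(H,j),
\]
and so $-C\le\phi\le F_{\eps_1}+C$ for small $\beta$.

The function $x\mapsto\Psi(e^{-\beta x})$ and its derivative vanish at zero, and its second derivative is $\beta(qe^{qx}+\beta e^{-\beta x})$. By Taylor's formula and \eqref{eq:phi}, $\beta^{-3}c^*\Psi(c^h/c^*)\to\frac12(b-h)^2$ a.e. Moreover, for $q\ge1/2$,
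\[
 \beta^{-3}c^*\Psi(c^h/c^*)\le C(1+b)^2e^{\beta\hg+qF_{\eps_1}}\le C\big(e^{\hg}+(1+b)^4e^{F_{\eps_1}}\big),
\]
where we used $x^\beta z^q\le x+z$. By Lemma~\ref{le:moments}, dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:second}]
Since $\hc$ minimizes $\cR$, Lemmas~\ref{le:proj} and~\ref{le:upper} give
\begin{equation}\label{eq:limsup}
 \limsup\beta^{-3}\cR(\hc)\le\tfrac12\|b-h^*\|^2 .
\end{equation}

\emph{Step 1: compactness.} We have $\Psi''(r)=\beta^{-1}r^{p-2}$. With $\alpha:=(1+\beta^{3/2})^{p-2}\to1$, Taylor's formula and convexity yield
\[
 \Psi(r)\ge\frac\alpha{2\beta}\min\big\{|r-1|^2,\ \beta^{3/2}|r-1|\big\},\qquad r>0 .
\]
Let $\xi:=\beta^{-2}(c^*-\hc)$, $A:=\{|\hc/c^*-1|\le\beta^{3/2}\}$ and $\xi':=\xi1_A/\sqrt{c^*}$. Then
\[
 \beta^{-3}\cR(\hc)\ge\frac\alpha2\Big(\|\xi'\|^2+\beta^{-1/2}\bE^*\big[|\xi|1_{A^c}\big]\Big)+\beta^{-3}\big(m_0-\bE^*[\hc]\big).
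\]
From \eqref{eq:limsup} we deduce
\begin{equation}\label{eq:compact}
 \limsup\|\xi'\|\le\|b-h^*\|,\qquad\xi1_{A^c}\to0\text{ in }L^1,\qquad m_0-\bE^*[\hc]=O(\beta^3).
\end{equation}
For $\beta\le1/2$ we have $c^*\le1+e^{\hg/2}\in L^2$. So $\sqrt{c^*}\to1$ in $L^2$, and $\xi-\xi'=\xi1_{A^c}+\xi'(\sqrt{c^*}-1)\to0$ in $L^1$.

\emph{Step 2: identification of the limit.} A tilde will refer to the strategy of Lemma~\ref{le:upper} for $(H,j)=(0,0)$, that is, $\tilde\pi=\beta\hth/m$ and $\tilde\kappa=(1+\beta\rho)/m$. The processes $\beta^{-2}(c^*-\tilde c)=\beta^{-2}c^*(1-e^{-\beta F_\beta})$ lie in $[0,2bc^*]$ for small $\beta$. They converge to $b$ a.e., hence in $L^1$. Thus
\[
 h(p):=\beta^{-2}(\hc-\tilde c)\qquad\text{satisfies}\qquad h(p)-(b-\xi')\to0\text{ in }L^1 .
\]
The process $G(p):=\beta^{-2}(\hG-\widetilde\Gamma)$ is a stochastic integral of $R$. It is a supermartingale, because $\widetilde\Gamma$ is a martingale. Its terminal value is $\int_0^Th(p)\,d\mu^\circ$, whose mean is $O(\beta)$ by \eqref{eq:compact}.

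Let $\bar\xi$ be a weak limit of $\xi'$ in $L^2$ along a sequence $p_n\to-\infty$. By Mazur's lemma, suitable forward convex combinations converge to $\bar\xi$ in norm. The same combinations of the $h(p_n)$ converge in $L^1$ to $b-\bar\xi$, which therefore has mean zero. By Lemma~\ref{le:super}, the same combinations of the $G(p_n)$ converge to $N^{b-\bar\xi}$ in $\cS$. Hence $b-\bar\xi\in\cL$ by (S2). But $\|\bar\xi\|\le\|b-h^*\|$, and $h^*$ is the unique point of $\cL$ closest to $b$. So $\bar\xi=b-h^*$. Together with the norm bound in \eqref{eq:compact}, this shows that $\xi'\to b-h^*$ in $L^2$. Consequently, $h(p)\to h^*$ in $L^1$.

\emph{Step 3: the strategies.} Lemma~\ref{le:super} and \eqref{eq:Iint} now give $G(p)\to N^{h^*}=\hpsi\sint R$ in $\cS$. By \eqref{eq:gains},
\[
 W(p):=\beta^{-2}(\hX-\widetilde X)\to\hpsi\sint R-h^*\sint\mu=m(h^*-\hs)\quad\text{in }\cS .
\]
From $\hX_-\hpi-\widetilde X_-\tilde\pi=\hX_-(\hpi-\tilde\pi)+(\hX-\widetilde X)_-\tilde\pi$ we obtain
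\[
 \beta^{-2}(\hpi-\tilde\pi)\sint R=\hX_-^{-1}\sint G(p)-\big(\beta W(p)/\hX\big)_-\sint\Theta .
\]
By (S1), the right-hand side tends to $(\hpsi/m)\sint R$ in $\cS$. This is (i). Similarly, $\beta^{-2}(\hk-\tilde\kappa)\hX=h(p)-\tilde\kappa W(p)\to\hs$ in measure. As $\hX\to m$ ucp, this is (ii).
\end{proof}

We end the section with a sufficient condition for \eqref{eq:H}. Its first hypothesis is the reverse $L\log L$ inequality used in~\cite{GR}, and the $BMO$ argument is of the kind found there.

\begin{Lemma}\label{le:suff}
Suppose that the density process $Z$ of some $Q\in\sM$ satisfies $E^Q[\log(Z_T/Z_t)|\cF_t]\le C$ for a constant $C$ and all $t$. Then \eqref{eq:E} holds. If in addition $\hth\sint R$ has bounded jumps, then \eqref{eq:H} holds.
\end{Lemma}

\begin{proof}
The case $t=0$ gives \eqref{eq:E}. By \eqref{eq:Kbounds} and Jensen's inequality,
\[
 K_t^\beta\ge k_1^\beta E^Q[(Z_T/Z_t)^{-\beta}|\cF_t]\ge(k_1e^{-C})^\beta .
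\]
Thus $k_1e^{-C}\le K(p)\le k_2$, and $\rho$ is bounded by \eqref{eq:Klimit}. Hence $\Theta-\hW/m$ and $\Theta+\log Z^*$ are bounded. The first bound shows that the local martingale $\Theta$ is of class (D), so it is a martingale. The second gives $E^*[e^{\Theta_T-\Theta_\tau}|\cF_\tau]\le C'$ for all stopping times $\tau$. Therefore
\[
 E^*\big[|\Theta_T-\Theta_\tau|\,\big|\cF_\tau\big]=2E^*[(\Theta_T-\Theta_\tau)^+|\cF_\tau]\le2C'.
\]
As its jumps are bounded, $\Theta$ is in $BMO$. By the John--Nirenberg inequality, $[\Theta]_T$ has an exponential moment. Since $F_\eps\le\eps([\Theta]+\rho^2)$ for small $\eps$, we obtain \eqref{eq:Hint}.
\end{proof}

\section{The Limit $p\to0$}\label{se:zero}

\begin{proof}[Proof of Theorem~\ref{th:log}]
(i) The case $p\to0+$ is contained in \cite[Theorem~3.4(i)]{Nutz.RA}. Let $p\to0-$, so that $q\to0+$. Let $Z$ be the density process of some $Q\in\sM$ and put $\zeta:=\inf_tZ_t\in(0,1]$. Since $D^\beta\ge k_2^{-q}D$, \eqref{eq:Lbounds} gives
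\[
 (k_2Z_t)^{-q}\big(\eta_t-k_2m_0E[1-\zeta^q|\cF_t]\big)\le L_t^\beta\le(m_t^{-p}\eta_t)^\beta .
\]
By \eqref{eq:doob}, $L^\beta\to\eta$ uniformly, a.s. The claim follows from $\hk=(D/L)^\beta$.

(ii) Take $x_0=1$. Let $X^0$, $c^0$ and $\Gamma^0$ belong to the strategy $(\pi^0,\kappa^0)$, and put $Y^0:=\Lambda/V=\eta/X^0$. Then $c^0Y^0=D$. With $r:=\hc/c^0$, integration by parts shows that
\[
 \Sigma:=\hX Y^0+(Dr)\sint\mu=\eta_0+e^{-\hk\sint\mu}\sint\big(\Lambda\cE(\hpi\sint R)/V\big).
\]
This is a nonnegative local supermartingale, hence a supermartingale. Its terminal value is $\int_0^TDr\,d\mu^\circ$, so $\bE[Dr]\le\eta_0$.

For $t>0$, the stream $\hc+tc^0$ is admissible for the capital $1+t$. Thus
\[
 \bE\big[\tfrac1pD\{(\hc+tc^0)^p-\hc^p\}\big]\le\tfrac1p\{(1+t)^p-1\}L_0(p).
\]
Divide by $t$ and let $t\downarrow0$. By monotone convergence, $s:=\hc^{p-1}c^0=(c^0)^pr^{p-1}$ satisfies $\bE[Ds]\le L_0(p)$. Moreover, $\limsup L_0(p)\le\eta_0$. For $p<0$ this follows from \eqref{eq:Lbounds}. For $0<p<p_0$ it follows from H\"older's inequality, which gives $L_0(p)\le\eta_0^{1-p/p_0}L_0(p_0)^{p/p_0}$.

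So $r$ and $s$ are bounded in $L^1(\bar P)$. It follows that $r$ and $1/r$ are bounded in measure, and hence $rs=(c^0r)^p\to1$ in measure. By Fatou's lemma,
\[
 \limsup\bE\big[D(\sqrt r-\sqrt s)^2\big]\le2\eta_0-2\liminf\bE[D\sqrt{rs}]\le0 .
\]
Therefore $r=\sqrt{rs}+\sqrt r(\sqrt r-\sqrt s)\to1$ in measure, and also in $L^1(\bar P)$ by Scheff\'e's lemma.

Lemma~\ref{le:super} now gives $\Sigma\to\eta+D\sint\mu$ in $\cS$. Hence $\hX Y^0\to\eta$, and $\hX\to X^0$ in $\cS$ by (S1). The paths of $c^0$ are bounded, so $\int_0^T|\hc-c^0|\,d\mu\to0$ in probability. By \eqref{eq:gains} and (S1), we conclude that $\hG\to\Gamma^0$ and $\hpi\sint R\to\pi^0\sint R$ in $\cS$.
\end{proof}

\appendix
\section{Continuous Prices}

If $R$ is continuous, then $R=M+\int d\br M\,\lambda$ with a continuous $P$-local martingale $M$ and $\lambda\in L^2_{loc}(M)$. The convergences in~\cite{Nutz.RA} hold in $L^2_{loc}(M)$, with one localizing sequence for all $p$. We show that our results for $p\to-\infty$ have this form as well, whether or not the opportunity processes are continuous.

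\begin{Prop}
Let $R$ be continuous. As $p\to-\infty$, we have $\hpi(p)\to0$ in $L^2_{loc}(M)$. Under \eqref{eq:E}, also $(1-p)\hpi(p)\to\hth/m$ in $L^2_{loc}(M)$.
\end{Prop}

\begin{proof}
By Theorems~\ref{th:zeroth} and~\ref{th:first} and (S1), the quadratic variations of the differences tend to zero in probability. It suffices to make them uniformly integrable by a localization that does not depend on $p\le-1$. Take $x_0=m_0$.

Let $Z$ be as in \eqref{eq:Kbounds} and $\ell_t:=E[Z_T\wedge Z_T^{1/2}|\cF_t]/(1\vee Z_t)$. The paths of $\ell$ are bounded away from zero, and $K^\beta\ge(1\wedge k_1)\ell$. Let $\tau$ be the first time at which $\ell\le1/n$ or $\br{\lambda\sint M}\ge n$, capped at $T$. By \eqref{eq:wealth} and \eqref{eq:K}, $\cE(\hpi\sint R)\ge K^\beta\hY^{-\beta}/m_0$. So $N:=\hpi\sint M$ satisfies
\[
 \tfrac14\br N-N-n\le-\log\cE(\hpi\sint R)\le C_n+\log^+\sup_t\hY_t
\]
on $[0,\tau)$, and by continuity on $[0,\tau]$. As $\hY$ is a supermartingale with $\hY_0\le k_2$, the maximal inequality bounds the right-hand side in $L^2(P)$, uniformly in $p$. For every stopping time $\tau'\le\tau$ with $\br N_{\tau'}$ bounded, we get
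\[
 \|\br N_{\tau'}\|_{L^2(P)}\le C'_n+4\|\br N_{\tau'}\|_{L^2(P)}^{1/2}.
\]
Hence $\br N_\tau$ is bounded in $L^2(P)$, uniformly in $p$. This proves the first claim.

For the second we quote two facts. First, $(1-p)\hpi=\lambda+Z^L/L_-$, where $Z^L$ is the Kunita--Watanabe integrand of the martingale part of $L$ with respect to $M$ \cite[Corollary~3.12]{Nutz.BE}. Second, $K(p')\le(k_2/k_1)K(p)$ for $p'<p<0$ \cite[Section~5.1]{Nutz.RA}. By \eqref{eq:Klimit}, the latter implies $K(p)\ge(k_1/k_2)De^{-\rho}$. So $1/K_-(p)$ is locally bounded, uniformly in $p$.

The submartingale $B:=mK+D\sint\mu=m^pL+D\sint\mu$ takes values in $[0,k_2m_0]$. By the energy and Burkholder--Davis--Gundy inequalities, the quadratic variation of its martingale part is bounded in $L^2(P)$, uniformly in $p$. The same then holds for $\br{Z^B\sint M}_T$. Since $Z^L/L_-=Z^B/(mK_-)$, the variables $\br{(1-p)\hpi\sint M}_{\tau_n}$ are bounded in $L^2(P)$ along a localizing sequence $(\tau_n)$ that does not depend on $p$. We may choose it so that $\br{\hth\sint M}_{\tau_n}$ is bounded too.
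\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BF} F.~Bellini and M.~Frittelli. On the existence of minimax martingale measures. \emph{Math. Finance} 12:1--21, 2002.

\bibitem{BN} C.~Bender and C.~R. Niethammer. On $q$-optimal martingale measures in exponential L\'evy models. \emph{Finance Stoch.} 12:381--410, 2008.

\bibitem{BC} S.~Biagini and A.~\v{C}ern\'y. Admissible strategies in semimartingale portfolio selection. \emph{SIAM J. Control Optim.} 49:42--72, 2011.

\bibitem{CT} C.~Cuchiero and J.~Teichmann. A convergence result for the Emery topology and a variant of the proof of the fundamental theorem of asset pricing. \emph{Finance Stoch.} 19:743--761, 2015. arXiv:1406.5414.

\bibitem{DM} C.~Dellacherie and P.-A. Meyer. \emph{Probabilities and Potential B}. North-Holland, 1982.

\bibitem{GR} P.~Grandits and T.~Rheinl\"ander. On the minimal entropy martingale measure. \emph{Ann. Probab.} 30:1003--1038, 2002.

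\bibitem{KS} Yu.~Kabanov and C.~Stricker. On the optimal portfolio for the exponential utility maximization: remarks to the six-author paper. \emph{Math. Finance} 12:125--134, 2002.

\bibitem{KK} I.~Karatzas and C.~Kardaras. The num\'eraire portfolio in semimartingale financial models. \emph{Finance Stoch.} 11:447--493, 2007.

\bibitem{KZ} I.~Karatzas and G.~\v{Z}itkovi\'c. Optimal consumption from investment and random endowment in incomplete semimartingale markets. \emph{Ann. Probab.} 31:1821--1858, 2003.

\bibitem{Kardaras} C.~Kardaras. On the closure in the Emery topology of semimartingale wealth-process sets. \emph{Ann. Appl. Probab.} 23:1355--1376, 2013.

\bibitem{KaZ} C.~Kardaras and G.~\v{Z}itkovi\'c. Stability of the utility maximization problem with random endowment in incomplete markets. \emph{Math. Finance} 21:313--333, 2011.

\bibitem{KrS} D.~Kramkov and M.~S\^irbu. On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} 16:1352--1384, 2006.

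\bibitem{MT} M.~Mania and R.~Tevzadze. A unified characterization of $q$-optimal and minimal entropy martingale measures by semimartingale backward equations. \emph{Georgian Math. J.} 10:289--310, 2003.

\bibitem{Memin} J.~M\'emin. Espaces de semi martingales et changement de probabilit\'e. \emph{Z. Wahrsch. Verw. Gebiete} 52:9--39, 1980.

\bibitem{MW} M.~Mocha and N.~Westray. The stability of the constrained utility maximization problem: a BSDE approach. \emph{SIAM J. Financial Math.} 4:117--150, 2013.

\bibitem{MZ} O.~Mostovyi and T.~Zariphopoulou. High-order expansions of the optimizer map via Bell polynomials. arXiv:2608.08900, 2026.

\bibitem{Nutz.OP} M.~Nutz. The opportunity process for optimal consumption and investment with power utility. \emph{Math. Financ. Econ.} 3:139--159, 2010.

\bibitem{Nutz.BE} M.~Nutz. The Bellman equation for power utility maximization with semimartingales. \emph{Ann. Appl. Probab.} 22:363--406, 2012.

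\bibitem{Nutz.RA} M.~Nutz. Risk aversion asymptotics for power utility maximization. \emph{Probab. Theory Related Fields} 152:703--749, 2012. arXiv:1003.3582.

\bibitem{Sch} W.~Schachermayer. Optimal investment in incomplete markets when wealth may become negative. \emph{Ann. Appl. Probab.} 11:694--734, 2001.

\bibitem{Xing} H.~Xing. Stability of the exponential utility maximization problem with respect to preferences. \emph{Math. Finance} 27:38--67, 2017. Numbering as in arXiv:1205.6160.

\end{thebibliography}

\end{document}
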